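\documentclass[10pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\newcommand{\model}[1]{[\![#1]\!]}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{observation}{Observation}

\begin{document}

\title{Impossibility and Memory in Belief Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how much information an epistemic state must carry if merging is to be iterated without giving power to particular agents. We consider the operators of Mata D\'iaz and Pino P\'erez that satisfy the basic postulates and the two postulates on subgroups, on spaces with \emph{plain} states, in which an agent believes a formula and nothing more. Independence of Irrelevant Alternatives is not assumed. Let $m$ be the number of valuations. We prove that if the agents already heard can always be replaced by one state out of $2^b$, then the consistent formulas fall into at most $2^{\sqrt{2b}+O(m^{4/5})}$ families, and the operator is a serial dictatorship on the plain states of each family. The exponent is optimal up to the error term. It follows that the smallest space supporting anonymous iterated merging, under these postulates, has $2^{(1/2+o(1))m^2}$ states. For large $m$ this excludes total and even partial preorders, however they are interpreted. Finally, if $m\to\infty$ and $\log n/\log m\to\infty$, the best anonymous operator needs $(1+o(1))\min\{m\log_2 n,\,m^2/2\}$ bits to summarize $n$ plain agents.
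\end{abstract}

\hspace*{0.45cm}{\sf Keywords:} Belief merging, epistemic states, dictatorship, compilation complexity

\section{Introduction}

In the logical theory of merging \cite{KP02}, an operator combines the beliefs of several agents under an integrity constraint. Mata D\'iaz and Pino P\'erez \cite{MP16} extended this theory to abstract epistemic states and proved a version of Arrow's theorem \cite{Ar63} in it: Standard Domain, Pareto and Independence make a basic operator dictatorial. They also showed, by counting, that formulas in two variables are too few to satisfy Standard Domain. They took this as evidence that complex epistemic states are necessary.

Two questions remain. The sum and max operators studied in \cite{MP16} avoid the theorem by violating Independence. Is there an impossibility that does not rest on that postulate? And if complex states are necessary, how complex must they be? We answer the two questions together.

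The link between them is iteration, which was the original reason for going beyond formulas \cite{Sp88,DP97}. The result of merging should be able to stand for the group when further agents arrive. The number of states then limits what the operator can remember.

\begin{example}
Clara keeps the records of an inquiry. She hears the witnesses one at a time, and she has finitely many possible records. She cannot settle disagreements by counting, because the count may grow without bound. She can let the earlier witness prevail. Then a ranking of the possible worlds is all she has to keep, but the first witness is a dictator. She can also decide in advance which statements prevail over which. This treats all witnesses alike, but now she must remember which statements produced her ranking.
\end{example}

We determine the cost of the last option and show that no operator does better. Our operators satisfy the basic postulates (ESF1)--(ESF4) of \cite{MP16} and its two postulates on subgroups, (ESF7) and (ESF8). We also assume that each consistent formula can be held as a \emph{plain} belief, with no further preference among worlds. Write $m$ for the number of worlds. Under these assumptions we obtain three results.

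First, suppose that merging can be iterated in a space with $2^b$ states. Then the consistent formulas can be divided into at most
\[
2^{\sqrt{2b}+O(m^{4/5})}
\]
families, so that the operator is a serial dictatorship whenever all agents hold plain beliefs from one family (Theorem~\ref{main}). Nothing is assumed about what the states are. Examples ranging from a dictatorship to an anonymous operator attain the exponent, up to the error term. They also show that one cannot conclude that there is a single dictator for all profiles.

Second, anonymous iterated merging becomes possible at $(1/2+o(1))m^2$ bits per state (Corollary~\ref{threshold}). The constant matters. A total preorder carries $O(m\log m)$ bits and a partial preorder about $m^2/4$, so both fall short when $m$ is large.

Third, we bound the size of the group instead of the size of the space. When $n$ is superpolynomial in $m$, the best anonymous operator needs $(1+o(1))\min\{m\log n,m^2/2\}$ bits to summarize $n$ plain agents (Theorem~\ref{bounded} and Corollary~\ref{optimal}). In this range, adding ranking functions is asymptotically optimal up to $n=2^{m/2}$, and priorities among formulas are optimal beyond that point.

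Several earlier works are close to ours. Numerical ranks were proposed as a way around impossibility by Meyer \cite{M00} and by Chopra et al.\ \cite{CGM06}. Aggregation that stays within total preorders includes lexicographic combination \cite{BKPP00} and the TeamQueue aggregators \cite{CB25}. Maynard-Reid and Shoham \cite{MS01}, and later Maynard-Zhang and Lehmann \cite{ML03}, make fusion iterable by storing a \emph{pedigree} with each comparison. Our priority operators use their idea, with priorities attached to formulas instead of sources. Our measure of memory is the compilation complexity of Chevaleyre et al.\ \cite{CLMR09}, applied to the whole collective preorder. The bounds in \cite{CLMR09,XC10} concern particular voting rules and families of such rules. Here the minimum is taken over all operators that satisfy the postulates, and we know of no earlier determination of this minimum.

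Section~\ref{prelim} fixes notation, and Section~\ref{operators} gives the postulates and the notion of memory. Section~\ref{impossibility} develops the tools and states the impossibility results. Section~\ref{examples} presents the operators that attain the bounds, and Section~\ref{final} lists some open questions. All proofs are collected in Appendix~\ref{proofs}.

\section{Preliminaries}\label{prelim}

Let $W$ be the set of valuations, or \emph{worlds}, of a finite propositional language, and let $m=|W|\geq4$. We write $\model{\varphi}$ for the set of models of $\varphi$. A \emph{proposition} is a nonempty subset of $W$. Logarithms are in base $2$, and all constants hidden in $O(\cdot)$ are absolute.

A \emph{pair} is an ordered pair $e=(a,b)$ of distinct worlds. A proposition is \emph{positive} on $e$ if it contains $a$ but not $b$, and \emph{negative} on $e$ if it contains $b$ but not $a$. In either case it \emph{splits} $e$. Two propositions \emph{conflict on $e$} if one is positive and the other negative on $e$. They \emph{conflict} if they do so on some pair, that is, if neither contains the other. Three propositions form a \emph{free triple} if each contains a world lying in neither of the other two.

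\begin{definition}[Epistemic space \cite{BKPP00,MP16}]
An epistemic space consists of a set $\cE$ of states and a map $B$ from $\cE$ to consistent formulas that reaches every consistent formula up to equivalence.
\end{definition}

Agents are natural numbers. A \emph{profile} $\Phi$ gives a state to each member of a finite nonempty set of agents. The union of profiles on disjoint sets of agents is written $\Phi\sqcup\Psi$. We identify a state with a profile of one agent.

\section{Merging operators and their memory}\label{operators}

\subsection{Postulates}

An operator $\nabla$ maps a profile $\Phi$ and a constraint $E\in\cE$ to a state $\nabla(\Phi,E)$. We abbreviate $B(\nabla(\Phi,E))$ to $B(\Phi,E)$. The following postulates come from \cite{MP16}.

\begin{description}
\item[(ESF1)] $B(\Phi,E)\vdash B(E)$.
\item[(ESF2)] Up to equivalence, $B(\Phi,E)$ depends only on $\model{B(E)}$ and on the sequence of states of $\Phi$, read in increasing order of the agents.
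\item[(ESF3), (ESF4)] If $B(E)\equiv B(E')\wedge B(E'')$, then $B(\Phi,E')\wedge B(E'')$ entails $B(\Phi,E)$, and is equivalent to it when consistent.
\item[(ESF7), (ESF8)] $B(\Phi,E)\wedge B(\Psi,E)$ entails $B(\Phi\sqcup\Psi,E)$, and is equivalent to it when consistent.
\end{description}

\begin{definition}[Merging operator]
A merging operator is an operator satisfying the six postulates above.
\end{definition}

Every ES fusion operator of \cite{MP16} is a merging operator. Our lower bounds do not need the other two postulates of that class, (ESF5) and (ESF6). We add three conditions, called Plain States, Iteration and Anonymity. Each result says which of them it uses.

\begin{description}
\item[(ESF-PS)] For every consistent $\varphi$ there is a state $E_\varphi$ such that, for all $E$, the formula $B(E_\varphi,E)$ is equivalent to $\varphi\wedge B(E)$ if this is consistent, and to $B(E)$ otherwise.
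\item[(ESF-It)] For every profile $\Phi$ there is a state $E_\Phi$ such that $B(\Phi\sqcup\Psi,E)\equiv B(E_\Phi\sqcup\Psi,E)$ for all $E$ and all $\Psi$ whose agents come after those of $\Phi$. Here $E_\Phi$ is held by one of the agents of $\Phi$.
\item[(ESF-A)] Permuting the states of $\Phi$ among its agents does not change $B(\Phi,E)$, up to equivalence.
\end{description}

Plain states are present, with their usual reading, among total preorders, rational consequence relations and ordinal conditional functions. In (ESF-It), the natural choice for $E_\Phi$ is the result of merging $\Phi$ under a tautological constraint, but any other state is allowed.

\subsection{Semantic counterparts}

We use the following known representation.

\begin{proposition}[{\cite[Theorem 1 and Proposition 2]{MP16}}]\label{rep}
An operator is a merging operator if and only if there is an assignment $\Phi\mapsto{\succeq_\Phi}$ of total preorders on $W$, depending only on the sequence of states of $\Phi$, such that
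\[
\model{B(\Phi,E)}=\max(\model{B(E)},\succeq_\Phi)
\]
and the following property holds:
\begin{description}
\item[(R)] If $a\succeq_\Phi b$ and $a\succeq_\Psi b$, then $a\succeq_{\Phi\sqcup\Psi}b$. If one of the two premises is strict, so is the conclusion.
\end{description}
The assignment is unique.
\end{proposition}

Assume (ESF-PS). For each proposition $S$ fix a state $E_\varphi$ with $\model\varphi=S$, and denote it by $S$ as well. Its preorder has the worlds of $S$ tied at the top and the remaining worlds tied below them. A profile of these states is described by a \emph{word} $u=S_1\cdots S_r$, with $r\geq1$, whose letters are propositions.

The \emph{sign} of $u$ on $e=(a,b)$ is $+$, $0$ or $-$ according to whether $a\succ_u b$, $a\simeq_u b$ or $b\succ_u a$. We give the empty sequence sign $0$. Property (R) has the following immediate consequences.

\begin{description}
\item[(F1)] Divide the positions of $u$ into subwords, not necessarily consecutive. If none has sign $-$ on $e$, then $u$ does not have sign $-$. If in addition one has sign $+$, then $u$ has sign $+$. The same holds with the signs exchanged.
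\item[(F2)] Deleting letters that do not split $e$ does not change the sign on $e$.
\end{description}

Let $S$ and $T$ conflict, and let $u$ use only these two letters. By (F2), the worlds of $S\setminus T$ are tied in $\succeq_u$, and so are those of $T\setminus S$. We say that $S$ \emph{wins} $u$ if the former are strictly above the latter. This can be read on any pair on which $S$ and $T$ conflict.

\subsection{Memory}

\begin{definition}[Memory]
Let $\nabla$ be a merging operator satisfying {\rm(ESF-PS)}. Write $u\approx v$ if ${\succeq_{uz}}={\succeq_{vz}}$ for every word $z$. The memory $M(\nabla)$ is the logarithm of the number of classes of $\approx$, and may be infinite. We denote by $M_n(\nabla)$ the logarithm of the number of classes containing a word of length at most $n$.
\end{definition}

Up to rounding, $M_n(\nabla)$ is the number of bits needed to summarize at most $n$ plain agents when the later agents and the constraint are unknown. The relation $\approx$ is preserved by appending a letter. Taking for $z$ the single letter $W$ shows that $u\approx v$ implies ${\succeq_u}={\succeq_v}$.

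\begin{observation}\label{size}
If $\nabla$ also satisfies {\rm(ESF-It)}, then $M(\nabla)\leq\log|\cE|$, because $E_u=E_v$ implies $u\approx v$.
\end{observation}

\section{Impossibility without Independence}\label{impossibility}

Throughout this section, $\nabla$ is a merging operator satisfying (ESF-PS).

\subsection{Dictatorial families}

\begin{definition}[Dictatorial family]
A family $\cD$ of pairwise conflicting propositions is dictatorial if one of the following holds:
\begin{enumerate}
\item[(i)] for every word over $\cD$ and every pair $e$ split by one of its letters, the sign of the word on $e$ is that of the first such letter;
\item[(ii)] the same holds with the last such letter.
\end{enumerate}
We denote by $\chi(\nabla)$ the least number of dictatorial families into which the set of all propositions can be partitioned.
\end{definition}

On a dictatorial family the operator is a serial dictatorship. In particular, the first agent in case (i), or the last in case (ii), is a dictator $d$ in the sense of \cite{MP16}: we have $B(\Phi,E)\vdash B(\Phi(d),E)$ for every profile $\Phi$ over the family and every constraint $E$. The requirement of pairwise conflict ensures that this power does not come from agreement among the agents.

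Singletons are dictatorial, so $\chi(\nabla)\leq2^m-1$. Equality holds for an anonymous operator, since no two propositions can then lie in one dictatorial family. For a serial dictatorship by the first agent we have $\chi(\nabla)\leq m$, as one sees by grouping the propositions by cardinality.

\subsection{Precedence and decisional power}

Finite memory allows a single agent who wins against each opponent separately to win against all of them together.

\begin{proposition}[Propagation lemma]\label{propagation}
Suppose that $M(\nabla)$ is finite.
\begin{enumerate}
\item[(i)] Replacing a letter by several consecutive copies does not change the preorder of a word.
\item[(ii)] If $S$ and $T$ conflict, one of them wins the word $ST$.
\item[(iii)] Suppose that $u$ has an occurrence of a letter $S$, positive on $e$, that wins each two-letter subword it forms with a letter negative on $e$. Then $u$ has sign $+$ on $e$. The same holds with the signs exchanged.
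\end{enumerate}
\end{proposition}

A conflict is therefore settled either by the content of the two propositions or by the positions of the agents. We describe the first case by a relation.

\begin{definition}[Precedence]
A precedence is an asymmetric relation $\rhd$ that holds only between conflicting propositions and satisfies the following conditions.
\begin{description}
\item[(P1)] If $S,S'$ are positive and $T,T'$ are negative on the same pair, and $S\rhd T$ and $S'\rhd T'$, then $S\rhd T'$ or $S'\rhd T$.
\item[(P2)] If $S,T,U$ form a free triple and $S\rhd T$, then $S\rhd U$ or $U\rhd T$.
\end{description}
A family $\cH$ is ranked by $\rho:\cH\to\mathbb N$ if, for all conflicting $S,T\in\cH$, we have $S\rhd T$ exactly when $\rho(S)>\rho(T)$.
\end{definition}

\begin{proposition}\label{precedence}
Suppose that $M(\nabla)$ is finite. For conflicting $S$ and $T$, put $S\rhd T$ if $S$ wins both $ST$ and $TS$. Then $\rhd$ is a precedence. Moreover, a family of pairwise conflicting propositions in which $\rhd$ never holds is dictatorial.
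\end{proposition}

Condition (P2) applies only to free triples, so it does not give a ranking of all propositions. The next result recovers a ranking at a subexponential cost.

\begin{proposition}[Ranking lemma]\label{ranking}
For every precedence, every family $\cG$ of propositions has a ranked subfamily with at least $|\cG|\,2^{-O(m^{4/5})}$ members.
\end{proposition}

If there are many ranks, the operator must remember many propositions at once. To prove this we need propositions that do not hide one another.

\begin{definition}[Ladder]
In a list of distinct propositions, a ladder of height $k\geq0$ consists of pairs $e_1,\dots,e_k$ and subsequences $A_1,\dots,A_k$, called rungs, such that:
\begin{description}
\item[(L1)] $A_i$ has $2^{i+1}$ terms, alternately positive and negative on $e_i$, starting with a positive one;
\item[(L2)] if $i<l$, every term of $A_i$ comes before every term of $A_l$, and no term of $A_i$ splits $e_l$.
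\end{description}
\end{definition}

\begin{proposition}[Ladder lemma]\label{ladder}
Every list of $N\geq1$ distinct propositions contains a ladder of height at least $\log N-O(\sqrt m\log m)$.
\end{proposition}

When the list is in strictly decreasing order of rank, rung $i$ forces the operator to remember $i$ bits, which can be read on the pair $e_i$. The sum $1+2+\dots+k$ explains the constant in the next theorem.

\subsection{Impossibility results}

\begin{theorem}[Main impossibility theorem]\label{main}
Let $\nabla$ be a merging operator satisfying {\rm(ESF-PS)}, with $M(\nabla)$ finite. Then
\[
\log\chi(\nabla)\leq\sqrt{2M(\nabla)}+O(m^{4/5}).
\]
In particular, a merging operator satisfying {\rm(ESF-PS)} and {\rm(ESF-It)} on a finite space $\cE$ has
\[
\log\chi(\nabla)\leq\sqrt{2\log|\cE|}+O(m^{4/5}).
\]
\end{theorem}

Proposition~\ref{priority} below shows that both bounds are attained up to the error term. At the anonymous end we obtain a threshold.

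\begin{corollary}\label{threshold}
Every space carrying a merging operator that satisfies {\rm(ESF-PS)}, {\rm(ESF-It)} and {\rm(ESF-A)} has $\log|\cE|\geq m^2/2-O(m^{9/5})$. There is such a space with $\log|\cE|\leq m^2/2+O(m\log m)$.
\end{corollary}

Only the number of states enters Theorem~\ref{main}. It therefore applies to each usual representation, whatever meaning the operator gives to the states.

\begin{corollary}\label{instances}
Let $\nabla$ be a merging operator satisfying {\rm(ESF-PS)} and {\rm(ESF-It)}.
\begin{enumerate}
\item[(i)] If the states are total preorders on $W$, then $\chi(\nabla)\leq2^{O(m^{4/5})}$.
\item[(ii)] If the states are partial preorders on $W$ and $m$ is large enough, there is a dictatorial family with at least $2^{0.29m}$ members.
\item[(iii)] If the states are functions from $W$ to $\{0,\dots,R-1\}$ and {\rm(ESF-A)} holds, then $R\geq2^{m/2-O(m^{4/5})}$.
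\end{enumerate}
\end{corollary}

Operators that count have infinite memory, and Theorem~\ref{main} says nothing about them. The next theorem covers all anonymous operators, including those that mix counting with priorities.

\begin{theorem}[Groups of bounded size]\label{bounded}
Let $\nabla$ be a merging operator satisfying {\rm(ESF-PS)} and {\rm(ESF-A)}. For every $n\geq1$,
\[
M_n(\nabla)\geq\bigl(1-O(m^{-1/5})\bigr)\min\Bigl\{m\log n,\frac{m^2}{2}\Bigr\}-O(m\log m).
\]
\end{theorem}

\begin{corollary}\label{optimal}
If $m\to\infty$ and $\log n/\log m\to\infty$, the minimum of $M_n(\nabla)$ over the operators of Theorem~\ref{bounded} is $(1+o(1))\min\{m\log n,m^2/2\}$.
\end{corollary}

\section{Concrete examples of merging operators}\label{examples}

\subsection{Three constructions}

In each construction, every proposition has an associated state, and every profile $\Phi$ has a merged state and a preorder $\succeq_\Phi$. The models of $B(E)$ are the maximal worlds of $\succeq_E$. We let $\nabla(\Phi,E)$ be the merged state when $B(E)$ is a tautology, and otherwise the state associated with $\max(\model{B(E)},\succeq_\Phi)$.

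\paragraph{Priority operators.}
Fix $0\leq t\leq m$ and a set $W_t$ of $t$ worlds. Give the nonempty subsets of $W_t$ distinct positive priorities, and give every other proposition priority $0$. Sort the letters of a word $u$ by decreasing priority, keeping their original order in case of equality. Order the worlds lexicographically by membership in the sorted letters. A pair is thus decided by the earliest letter of highest priority among those that split it.

The \emph{table} $\tau_u$ records, for each pair split by some letter, the sign and the priority of the deciding letter. The table $\tau_{uv}$ is computed from $\tau_u$ and $\tau_v$ entry by entry: keep the entry of higher priority, and that of $\tau_u$ in case of equality. A missing entry loses to any other.

The states of $\nabla_t$ form the set $\cE_t$ of all tables, and $\tau_S$ is associated with $S$. The merged state of $(\tau_{u_1},\dots,\tau_{u_r})$ is $\tau_{u_1\cdots u_r}$, and its signs give the preorder of the profile.

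\paragraph{The sum operator.}
The states of $\nabla_\Sigma$ are the ranking functions $\kappa:W\to\mathbb N$ with minimum $0$ \cite{Sp88}. The merged state is the sum of the states, shifted to have minimum $0$, and worlds with smaller values are preferred. The state associated with $S$ is $0$ on $S$ and $1$ elsewhere.

\paragraph{The intersection operator.}
The states of $\nabla_\cap$ are the propositions themselves. Fix a linear order on $W$ with best world $w_1$. The preorder of a profile puts the intersection of its states at the top, and the other worlds below it in the fixed order. The merged state is the intersection, or $\{w_1\}$ if the intersection is empty.

\subsection{Behavior of the examples}

\begin{proposition}\label{priority}
All these operators are merging operators satisfying {\rm(ESF-It)}, and they have the properties shown in Table~\ref{tab}. Moreover,
\[
|\cE_t|\leq m^{2m}\,2^{t(t+3)/2},\qquad \chi(\nabla_t)\geq2^t-1,\qquad M_n(\nabla_\Sigma)\leq m\log(n+1).
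\]
\end{proposition}

\begin{table}[ht]
\centering
\caption{Properties of the examples}\label{tab}
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c@{\quad}l}
\hline
Operator & (ESF-PS) & (ESF-A) & Dictator on all profiles & $\log|\cE|$\\
\hline
$\nabla_0$ & yes & no & yes & $O(m\log m)$\\
$\nabla_t$, $0<t<m$ & yes & no & no & $\leq t^2/2+O(m\log m)$\\
$\nabla_m$ & yes & yes & no & $\leq m^2/2+O(m\log m)$\\
$\nabla_\Sigma$ & yes & yes & no & infinite\\
$\nabla_\cap$ & no & yes & no & $<m$\\
\hline
\end{tabular}
\end{table}

For every $t$ we get $\log\chi(\nabla_t)\geq\sqrt{2\log|\cE_t|}-O(\sqrt{m\log m})$. So Theorem~\ref{main} is sharp, up to its error term, over the whole range from dictatorship to anonymity. The operator $\nabla_1$ shows that $O(m\log m)$ bits do not force a dictator on all profiles. The operator $\nabla_\cap$ shows that (ESF-PS) cannot be removed from Corollary~\ref{threshold}.

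\section{Final remarks and perspectives}\label{final}

For merging operators with plain states, the size of the epistemic space limits how far iterated merging can move away from dictatorship. This gives a quantitative form to the view of \cite{MP16} that complex epistemic states are needed. It also gives a reason for using ranking functions: over a wide range of group sizes, no anonymous operator has asymptotically shorter summaries than their sum.

The lower bounds are asymptotic in the number of worlds, and they say nothing useful about small languages. It would be interesting to know whether the error $O(m^{9/5})$ in Corollary~\ref{threshold} can be reduced to $O(m\log m)$.

Our proofs use integrity constraints to inspect pairs of worlds. We do not know the optimal memory when only unconstrained beliefs have to be preserved. The proof of Theorem~\ref{bounded} also lets arbitrarily many agents arrive later, and the case in which their number is bounded remains open.

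\appendix

\section{Proofs}\label{proofs}

In proving a statement with an error term we may assume that $m$ exceeds an absolute constant. The other cases follow by enlarging the constant in the error term.

\medskip\noindent{\bf Proof of Proposition \ref{propagation}:}
(i) Consider the finite set formed by the classes of $\approx$ and one more element for the empty sequence. Appending a letter defines a map of this set into itself. Choose $\omega\geq1$ such that the $\omega$-th power of each of these maps is idempotent. For fixed letters $S_1,\dots,S_r$, the words
\[
S_1^{\omega k_1}\cdots S_r^{\omega k_r}\qquad(k_1,\dots,k_r\geq1)
\]
then lie in one class, and so have the same preorder. The displayed word can be divided into $\omega$ copies of $S_1^{k_1}\cdots S_r^{k_r}$. By (F1) it has the same preorder as that word. Hence this preorder does not depend on $k_1,\dots,k_r$.

(ii) If neither letter wins $ST$, then $S$ wins $SST$ by (F1). This contradicts (i).

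(iii) Suppose that $u$ has $r$ occurrences of letters negative on $e$. By (i) we may replace the given occurrence of $S$ by $r+1$ copies. Match each negative occurrence with its own copy, and treat every remaining position as a subword of length one. No subword has sign $-$, and at least one has sign $+$. Apply (F1). Reversing $e$ gives the symmetric statement.\qed

\medskip\noindent{\bf Proof of Proposition \ref{precedence}:}
Asymmetry is clear. By Proposition~\ref{propagation}(ii), if $S$ and $T$ conflict and $S\rhd T$ fails, then $T$ wins at least one of $ST$ and $TS$.

Suppose that (P1) fails on the pair $e$. Concatenate a two-letter word on $\{S,T'\}$ won by $T'$ and a two-letter word on $\{S',T\}$ won by $T$. The result has sign $-$ on $e$. It can also be divided into a subword on $\{S,T\}$ and a subword on $\{S',T'\}$, both of sign $+$. This contradicts (F1).

Suppose that (P2) fails. Let $a,b,c$ be worlds belonging only to $S,T,U$, respectively. There is an order of $S$ and $U$ in which $U$ wins, and an order of $U$ and $T$ in which $T$ wins. Some three-letter word realizes both orders. By (F2), its preorder has $c\succ a$, $b\succ c$ and $a\succ b$, which is impossible.

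Now let $\cD$ consist of pairwise conflicting propositions, with no instance of $\rhd$. For distinct $S,T\in\cD$, either the first letter wins in both $ST$ and $TS$, or the last letter does. Color the edge $\{S,T\}$ \emph{first} or \emph{last} accordingly.

We first show that if $S,S'$ are positive and $T$ is negative on some pair $e$, then $\{S,T\}$ and $\{S',T\}$ have the same color. Otherwise we may assume that the former is \emph{first} and the latter is \emph{last}. The word $TSS'T$ divides into $TS$ and $S'T$, both of sign $-$. It also divides into $TS'$ and $ST$, both of sign $+$. This contradicts (F1).

Next take distinct $S,T,U\in\cD$, and describe each world by its three membership bits. Arrange the six nonconstant patterns in the cycle
\[
100,\quad110,\quad010,\quad011,\quad001,\quad101.
\]
No one of the three sets contains another, so two neighboring patterns cannot both be absent. The absent patterns therefore lie within two opposite vertices or within three alternate vertices. This leaves two cases.

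In the first case, two complementary couples of patterns occur. Each couple gives a pair on which one of the sets conflicts with both others, and the two couples single out different sets. By the previous paragraph, the three edges have the same color.

In the second case, all of $100,010,001$ occur, or all of $011,101,110$ occur. Suppose that the colors are not all equal, and name the sets so that $\{S,T\}$ and $\{T,U\}$ share a color. Take the word $STU$ if this color is \emph{first}, and $UTS$ otherwise. In its two-letter subwords, $S$ wins against $T$, $T$ against $U$, and $U$ against $S$. By (F2) we obtain
\[
100\succ010\succ001\succ100\qquad\text{or}\qquad101\succ011\succ110\succ101,
\]
a contradiction.

Every triangle is thus monochromatic, so all edges have the same color. By Proposition~\ref{propagation}(iii), $\cD$ is dictatorial.\qed

\medskip\noindent{\bf Proof of Proposition \ref{ranking}:}
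We split the family around a pivot, as in quicksort, and discard the members that cause exceptions. To make exceptions rare we first fix coordinates on which some pattern is too frequent. This last device is borrowed from the blockwise density arguments of \cite{GLMWZ16}.

Put $\eta=m^{-1/5}$. For a family $\cG$ of size $N$, let $J$ be the set of worlds that belong to some but not all of its members. We prove by induction on $N$ that $\cG$ has a ranked subfamily of size at least
\[
f(\cG)=N^{1-1/m}\,2^{-\eta(m+|J|)}.
\]
This suffices, since $N\leq2^m$ gives $f(\cG)\geq N\,2^{-2m^{4/5}-1}$. The case $N=0$ is trivial.

\emph{Two reductions.} If $|J|\leq\eta m$, then $N\leq2^{\eta m}$ and $f(\cG)\leq1$, so a single member suffices.

Suppose that for some nonempty $I\subseteq J$ and some $X\subseteq I$, the family $\cG'=\{S\in\cG:S\cap I=X\}$ has at least $2^{-\eta|I|}N$ members. It is a proper subfamily, and its set of nonconstant worlds lies in $J\setminus I$. Hence $f(\cG')\geq f(\cG)$, and induction applies.

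We may now assume that $|J|>m^{4/5}$, and that a uniformly random $S\in\cG$ satisfies
\begin{equation}\label{spread}
\Pr[S\cap I=X]<2^{-\eta|I|}\qquad\text{for all }\emptyset\neq I\subseteq J\text{ and }X\subseteq I.
\end{equation}
Taking $I=J$ gives $N>2^{m^{3/5}}$.

\emph{Almost all triples are free.} Draw $S,T,U$ independently and uniformly from $\cG$. A set of worlds has at most $(m+1)^y$ subsets of size at most $y$. We apply (\ref{spread}) three times.
\begin{itemize}
\item The probability that $|J\setminus S|\leq m^{0.55}$ is at most $(m+1)^{m^{0.55}}2^{-m^{0.6}}$.
\item Given $S$ with $|J\setminus S|>m^{0.55}$, the probability that $|J\setminus(S\cup T)|\leq m^{0.3}$ is at most $(m+1)^{m^{0.3}}2^{-m^{0.35}}$.
\item Given $S,T$ with $|J\setminus(S\cup T)|>m^{0.3}$, the probability that $U$ is disjoint from this set is at most $2^{-m^{0.1}}$.
\end{itemize}
The sum of these three bounds is an upper bound on $\Pr[U\subseteq S\cup T]$. By symmetry, for large $m$, the triple fails to be free with probability less than $m^{-9}$.

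\emph{The pivot.} Suppose that $k\geq1$ members $U$ each have more than $0.9N$ members $S$ with $S\rhd U$. By asymmetry, $0.9Nk<k^2/2+k(N-k)$, so $k<N/5$. The same holds with $\rhd$ reversed. So for more than $3N/5$ choices of $U$, both families
\[
\cG_2=\{S\in\cG:S\rhd U\},\qquad\cG_0=\{S\in\cG:U\rhd S\}
\]
have at most $0.9N$ members. Put $r=\lceil N/m^4\rceil\leq2N/m^4$. By averaging, we can choose such a $U$ for which fewer than $2N^2/m^9<r^2$ choices of $(S,T)$ give a triple that is not free. Let $\cG_1$ be the rest of $\cG$.

Let $S\in\cG_i$ and $T\in\cG_l$ conflict. Call $(S,T)$ an \emph{exception} if $i>l$ and $S\rhd T$ fails, or if $i=l=1$ and $S\rhd T$ holds. If $S,T,U$ is free, then (P2) shows that $(S,T)$ is not an exception. Indeed, apply it to $S\rhd U$ when $i=2>l$, to $U\rhd T$ when $(i,l)=(1,0)$, and to $S\rhd T$ when $i=l=1$. Thus there are fewer than $r^2$ exceptions.

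\emph{Removing the exceptions.} For each pair $e$, form a matrix whose rows are the members of $\cG$ positive on $e$ and whose columns are those negative on $e$. The entry at $(S,T)$ is $1$ if $S\rhd T$, and $0$ otherwise. By (P1), any two rows are comparable entrywise, and so are any two columns. Order them so that the entries are nondecreasing along both rows and columns.

For each $e$ and each $i$, mark the first $r$ and the last $r$ rows that belong to $\cG_i$, or all of them if there are fewer than $r$. Do the same for the columns. Then delete all marked members. At most $12m^2r\leq24N/m^2$ members are deleted.

No exception survives. Suppose that $(S,T)$ does, with $S\in\cG_i$ and $T\in\cG_l$. Choose $e$ with $S$ positive and $T$ negative. If their entry is $0$, the first $r$ rows from $\cG_i$ and the first $r$ columns from $\cG_l$ give $r^2$ exceptions. If it is $1$, the last $r$ rows and columns from $\cG_1$ do so. Both are impossible.

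\emph{The induction step.} Let $\alpha_iN$ members of $\cG_i$ survive. Apply induction to the survivors of $\cG_0$ and of $\cG_2$. Place the two resulting rankings below and above one common rank for all survivors of $\cG_1$. There are no exceptions, so the union is ranked.

For $\alpha\leq0.9$ we have $\alpha^{1-1/m}\geq\alpha(1+\frac1{10m})$. Passing to a subfamily does not enlarge $J$. So for $i=0,2$, part $i$ contributes at least $\alpha_i(1+\frac1{10m})f(\cG)$ members. The same bound holds for $i=1$, because $N\geq2f(\cG)$. For large $m$ the total is at least
\[
\Bigl(1-\frac{24}{m^2}\Bigr)\Bigl(1+\frac1{10m}\Bigr)f(\cG)\geq f(\cG).
\]
This completes the induction.\qed

\medskip\noindent{\bf Proof of Proposition \ref{ladder}:}
Put $q=\lceil\sqrt m\rceil+1$, $w=(m+1)^q$ and $\beta=(1-1/m)(1-1/\sqrt m)$.

We first observe that, for any $w$ distinct propositions, there are $q$ worlds such that on each pair of these worlds two of the propositions conflict. Write $a\leq b$ if each of the propositions containing $a$ also contains $b$. Every one of them is upward closed for this preorder. It is therefore determined by a set of pairwise incomparable worlds, one from each class of its minimal elements. If no $q$ worlds were pairwise incomparable, there would be at most $(m+1)^{q-1}<w$ propositions. This proves the observation.

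Next we build one rung. Take a list of length $N'\geq m^3w\,2^{i+1}$. Its \emph{tail} consists of the last $\lfloor N'/m\rfloor$ terms, and its \emph{head} of the others. The tail contains $m^22^{i+1}$ disjoint intervals of $w$ terms.

In each interval choose $q$ worlds as in the observation. Any proposition splits at most $q^2/4$ of their $\binom q2$ unordered pairs. By averaging, one of these pairs is left unsplit by at least a fraction
\[
1-\frac{q}{2(q-1)}\geq\frac12\Bigl(1-\frac1{\sqrt m}\Bigr)
\]
of the head. Assign such a pair to the interval. Some pair $e_i$ is assigned to at least $2^{i+1}$ intervals. From $2^{i+1}$ of them, in order, pick alternately a term positive and a term negative on $e_i$. This gives $A_i$. The terms of the head that do not split $e_i$ form a new list, of length at least $\beta N'/2$.

Starting from the given list, perform this step for $i=k,k-1,\dots,1$. The result satisfies (L1) and (L2). Before step $i$ the length is at least $N(\beta/2)^{k-i}$. So all the steps are possible provided that
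\[
2^{k+1}m^3w\leq N\beta^m,
\]
a condition which itself implies $k\leq m$. Since $\log w=O(\sqrt m\log m)$ and $\beta^m=2^{-O(\sqrt m)}$, the largest integer $k$ satisfying it is $\log N-O(\sqrt m\log m)$. If this integer is not positive, take the empty ladder.\qed

\medskip\noindent{\bf Proof of Theorem \ref{main}:}
Use the precedence of Proposition~\ref{precedence}, and let $\cG$ be any nonempty family of propositions. At least $|\cG|/m$ of its members have the same cardinality, and these conflict pairwise. By Proposition~\ref{ranking} they contain a ranked family $\cH$ with $|\cH|\geq|\cG|\,2^{-O(m^{4/5})}$.

Let $N$ be the number of ranks used. List one member of each rank, in decreasing order of rank. By Proposition~\ref{ladder}, this list has a ladder of height $k\geq\log N-O(\sqrt m\log m)$.

We claim that $M(\nabla)\geq k(k+1)/2$. We may assume $k\geq1$. Consider the words $S_1\cdots S_k$ in which $S_i$ is a term of $A_i$ positive on $e_i$. There are $2^{k(k+1)/2}$ of them. Let $u=S_1\cdots S_k$ and $u'=S'_1\cdots S'_k$ differ at position $i$, with $S_i$ before $S'_i$ in the list. Let $T$ be the term following $S_i$ in $A_i$. It is negative on $e_i$, and its rank lies strictly between those of $S_i$ and $S_i'$.

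By (L2), letters from earlier rungs do not split $e_i$, and letters from later rungs have lower rank than every term of $A_i$. So the letter of highest rank that splits $e_i$ is $S_i$ in $uT$, and $T$ in $u'T$. By Proposition~\ref{propagation}(iii), these words have opposite signs on $e_i$. Hence $u\not\approx u'$, which proves the claim.

It follows that $\log N\leq\sqrt{2M(\nabla)}+O(\sqrt m\log m)$. Some rank is shared by at least $|\cH|/N$ members of $\cH$, and they form a dictatorial family by Proposition~\ref{precedence}. Thus every nonempty $\cG$ has a dictatorial subfamily of size at least $|\cG|/K$, where $K$ is an integer independent of $\cG$ with
\[
\log K\leq\sqrt{2M(\nabla)}+O(m^{4/5}).
\]
Start with all propositions and remove such subfamilies repeatedly. Since $2^m(1-1/K)^{mK}<1$, nothing remains after $mK$ steps. Therefore $\chi(\nabla)\leq mK$. The second statement follows from Observation~\ref{size}.\qed

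\medskip\noindent{\bf Proof of Corollaries \ref{threshold} and \ref{instances}:}
Under (ESF-A) we have $\chi(\nabla)=2^m-1$. If $\cE$ is finite, Theorem~\ref{main} gives $\sqrt{2\log|\cE|}\geq m-O(m^{4/5})$. This is the lower bound of Corollary~\ref{threshold}. The operator $\nabla_m$ of Proposition~\ref{priority} gives the upper bound.

For Corollary~\ref{instances}(i), there are at most $m^m$ total preorders. For (ii), the number of partial orders on $m$ points is $2^{m^2/4+O(m)}$ \cite{KR75}, so the number of preorders is at most $2^{m^2/4+O(m\log m)}$. Hence $\log\chi(\nabla)\leq m/\sqrt2+O(m^{4/5})$. The largest family in an optimal partition has at least $(2^m-1)/\chi(\nabla)$ members, and $1-1/\sqrt2>0.29$. For (iii), combine $\log|\cE|\leq m\log R$ with Corollary~\ref{threshold}.\qed

\medskip\noindent{\bf Proof of Theorem \ref{bounded}:}
The bound is trivial for $n<2m$. Since $M_n$ is nondecreasing in $n$, we may also assume $n\leq2^m$. Put $\nu=\lfloor n/(2m)\rfloor$ and $\lambda=\log\nu$, so that
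\[
\log n-\log(4m)\leq\lambda\leq\log n\leq m.
\]

\emph{Step 1: scores.} For each pair $e$ there are a linearly ordered rational vector space $V_e$ and scores $g_e(S)\in V_e$ with the following property: the sign of any word $u$ on $e$ is the sign of the sum $g_e(u)$ of the scores of its letters. This is the separation argument of Smith and Young \cite{Sm73,Yo75}, which we include for completeness.

By anonymity, the sign depends only on the vector of multiplicities of the letters. Let $X$ and $Y$ be the sets of such vectors with nonnegative and nonpositive sign, both including the zero vector. By (F1) they are closed under addition. So the positive rational multiples of the differences $x-y$, with $x\in X$ and $y\in Y$, form a convex cone $C$.

If $z$ has sign $+$, then $-z\notin C$. Otherwise $rz+sx=sy$ for some $x\in X$, $y\in Y$ and positive integers $r,s$, contrary to (F1). Likewise, $z\notin C$ if $z$ has sign $-$. Let $V_e$ be the quotient of the ambient rational space by $C\cap-C$. The image of $C$ is a pointed cone. Extend it to a maximal pointed cone. Such a cone contains $v$ or $-v$ for every $v$, so it defines the required linear order.

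Call two nonzero scores \emph{commensurable} if the absolute value of each is at most an integer multiple of the absolute value of the other.

\emph{Step 2: two rankings.} For conflicting $S$ and $T$, put $S\rhd_1T$ if $S$ wins $ST^r$ for every $r\geq1$, and put $S\rhd_2T$ if $S$ wins $ST$. On any pair $e$ on which they conflict, these conditions say that $|g_e(S)|>r|g_e(T)|$ for all $r$ and for $r=1$, respectively. Asymmetry and (P1) follow.

To check (P2) for $\rhd_1$, take a free triple $S,T,U$, and worlds $a,b,c$ belonging only to $S,T,U$, respectively. Suppose that $S\rhd_1T$, that $S$ does not win $SU^r$, and that $U$ does not win $UT^s$. The word $SU^rT^{rs}$ then gives $b\succeq c\succeq a\succ b$, which is impossible. For $\rhd_2$, take $r=s=1$.

Apply Proposition~\ref{ranking} twice. We obtain a family of size $2^{m-O(m^{4/5})}$ that is ranked by some $\rho_1$ for $\rhd_1$ and by some $\rho_2$ for $\rhd_2$. List it in nonincreasing order of $\rho_2$, and call the level sets of $\rho_1$ \emph{tiers}. If $S$ comes before $T$ and they conflict on $e$, then
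\begin{equation}\label{monotone}
|g_e(S)|\geq|g_e(T)|,
\end{equation}
and these scores are commensurable exactly when $S$ and $T$ are in the same tier.

\emph{Step 3: stages.} Take a ladder of height $k$ in this list, with $m-O(m^{4/5})\leq k\leq m$. Let $j$ be the largest index for which some tier contains at least $2^j/(4m)$ terms of $A_j$. It exists, because $j=1$ has this property. Apply Proposition~\ref{ladder} to the terms of $A_j$ in that tier. We obtain a second ladder, of height $j'$ with $j-O(\sqrt m\log m)\leq j'\leq j$.

The \emph{stages} are the rungs of the second ladder, followed by the rungs $A_{j+1},\dots,A_k$ of the first. There are at most $m$ stages, and in this order they satisfy (L2).

For each stage, with pair $e$, we seek a set of \emph{options}. These are words of length at most $2\nu$ over the terms of the stage, with the following property:
\begin{description}
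\item[$(*)$] For distinct options $x,y$ and any sequence $v$ of terms of later stages, there is a word $z$ such that $xvz$ and $yvz$ have different signs on $e$.
\end{description}
Choosing one option at each stage then gives pairwise inequivalent words of length at most $n$. Indeed, given two different choices, consider the last stage at which they differ. Earlier stages do not split its pair, later stages contribute a common $v$, and $(*)$ applies.

Fix a stage with pair $e$, and write $g=g_e$. Let its terms be $S_1,T_1,\dots,S_L,T_L$, with the $S_p$ positive on $e$. By (\ref{monotone}), their absolute scores are nonincreasing. Put
\[
H=\{h\in V_e:|h|\leq r\,g(S_L)\text{ for some }r\in\mathbb N\}.
\]
A term of a later stage that splits $e$ conflicts on $e$ with $S_L$ or with $T_L$. By (\ref{monotone}), it follows that $g(v)\in H$ for every $v$ as in $(*)$.

\emph{Step 4: stages from the second ladder.} Here $S=S_L$ and $T=T_L$ lie in one tier, so their scores are commensurable. Take the $\nu$ options $S^2,S^4,\dots,S^{2\nu}$, and let $x$ be shorter than $y$. Start $z$ with enough copies of $T$, and at least one, to make $g(xvz)<0$. Then append copies of $S$ for as long as the sum stays negative. This process stops, because the sum lies in $H$. At the end,
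\[
g(xvz)<0<g(xvz)+2g(S)\leq g(yvz).
\]
So $(*)$ holds.

\emph{Step 5: stages from the first ladder.} Here $L=2^i$ with $i>j$. Commensurability divides the terms into consecutive \emph{runs}. Neighboring terms conflict on $e$, so each run lies in one tier. By the choice of $j$, each run has fewer than $L/(4m)$ terms.

The subspace $H$ is order-convex, so $V_e/H$ is linearly ordered. Write $\bar g$ for scores in this quotient. A \emph{tie} consists of two neighboring terms with the same value of $|\bar g|$. A tie of nonzero value lies within one run. The terms of value zero are those in the run of $S_L$, together with $T_L$.

Suppose first that $m$ different runs contain ties of nonzero value. We then have terms $P_r,Q_r$, for $1\leq r\leq m$, with $\bar g(P_r)=-\bar g(Q_r)\neq0$ and with the scores $g(P_r)$ pairwise incommensurable. A nontrivial integer combination of these scores is commensurable with the largest score occurring in it, so it lies outside $H$. Hence the $\bar g(P_r)$ are linearly independent. Consider the $\nu^m$ words
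\[
P_1^{2x_1}\cdots P_m^{2x_m}\qquad(1\leq x_r\leq\nu),
\]
all of length at most $n$. Given different vectors $(x_r)$ and $(y_r)$, append $Q_1^{x_1+y_1}\cdots Q_m^{x_m+y_m}$ to both words. The resulting values of $\bar g$ are opposite and nonzero. So the words are pairwise inequivalent and $M_n(\nabla)\geq m\lambda$, which proves the theorem in this case.

Otherwise at most $m-1$ runs contain ties of nonzero value. Counting those of value zero as well, there are fewer than $L/4$ ties. Each tie involves exactly one $T_p$. Since $L\geq4$, at least $L/2$ indices $p<L$ satisfy
\[
\bar g(S_p)>-\bar g(T_p)>\bar g(S_{p+1}).
\]
Take the corresponding letters $S_p$ as options. If $p<p'$ are two such indices, then $\bar g(S_pvT_p)>0>\bar g(S_{p'}vT_p)$. So $(*)$ holds, with at least $2^{i-1}$ options.

\emph{Step 6: the count.} Unless the proof ended in Step 5, we have
\[
M_n(\nabla)\geq j'\lambda+\sum_{i=j+1}^k(i-1)\geq j\lambda+\frac{k^2-j^2}{2}-O(\lambda\sqrt m\log m+m).
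\]
The function $j\mapsto j\lambda+(k^2-j^2)/2$ is concave. On $[0,k]$ it is therefore at least $\min\{k\lambda,k^2/2\}$. The theorem follows from $k\geq m-O(m^{4/5})$ and the bounds on $\lambda$.\qed

\medskip\noindent{\bf Proof of Corollary \ref{optimal}:}
Under the stated assumptions, $m\log m$ is negligible compared with both $m\log n$ and $m^2$. Theorem~\ref{bounded} gives the lower bound. By Proposition~\ref{priority} and Observation~\ref{size}, the better of $\nabla_\Sigma$ and $\nabla_m$ gives the upper bound.\qed

\medskip\noindent{\bf Proof of Proposition \ref{priority}:}
By Proposition~\ref{rep}, to show that these are merging operators it suffices to check (R).

For $\nabla_t$, a pair is decided by the first agent whose entry has highest priority, and it is tied only if no agent has an entry. If the profile is divided into two parts, the deciding agent also decides within its own part. This gives (R). The rule for computing $\tau_{uv}$ gives (ESF-It), and the tables $\tau_S$ give (ESF-PS).

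For $t=m$, distinct propositions have distinct priorities, so the order of the agents is irrelevant. For $t<m$, there are conflicting propositions of priority $0$, so (ESF-A) fails. For $t=0$, the first agent is a dictator. For $t>0$, a singleton contained in $W_t$ has a different priority from any other singleton. One of the two then wins in both orders, so there is no dictator.

Two distinct nonempty subsets of $W_t$ either do not conflict, or one of them wins in both orders. They cannot share a dictatorial family, and so $\chi(\nabla_t)\geq2^t-1$.

To count the tables, sort a word by priority and discard every letter that decides no pair. The remaining letters $R_1,\dots,R_h$ generate strictly finer and finer partitions of $W$, so $h\leq m-1$. List the worlds in the lexicographic order, breaking ties arbitrarily. The blocks of all these partitions are intervals of the list. Record the following data:
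\begin{itemize}
\item the list of worlds;
\item for each two neighbors in it, the first index $i$ such that $R_i$ splits them, if there is one;
\item the number $h'$ of letters $R_i$ of positive priority.
\end{itemize}
There are at most $m!\,m^{m-1}m\leq m^{2m}$ such records. A record determines the partitions, all the signs, and the index of the letter deciding each pair. It remains to specify $R_1,\dots,R_{h'}$. These are subsets of $W_t$. So the partitions they successively generate have $j_1<\dots<j_{h'}$ blocks, with all these numbers between $2$ and $t+1$. Each $R_i$ is a union of blocks of the $i$-th partition. This leaves at most $2^{2+3+\dots+(t+1)}=2^{t(t+3)/2}$ choices, as claimed.

For $\nabla_\Sigma$, the properties (R), (ESF-PS), (ESF-It) and (ESF-A) follow directly from the laws of addition. Words of length at most $n$ have at most $(n+1)^m$ different sums, which bounds $M_n(\nabla_\Sigma)$.

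For $\nabla_\cap$, let $a$ be better than $b$ in the fixed order, and let $I$ be the intersection of the profile. Then $a\succ b$ if $b\notin I$, $a\simeq b$ if $a,b\in I$, and $b\succ a$ otherwise. Property (R) follows from this description, and anonymity is clear. The intersections $\emptyset$ and $\{w_1\}$ give the same preorder, also after further intersections, so (ESF-It) holds. No state has ties below its top level, so (ESF-PS) fails.

Finally, in each of the last two operators, exchange two agents who believe different singletons. The result does not change, so neither agent is a dictator.\qed

\end{document}
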